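# The Worst-Case Price of Interpretability in Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** Interpretable functional principal components (iFPCs) vanish outside a small part of the domain, so more of them may be needed to explain a given share of the variance. We ask how many more, in the worst case over eigenfunctions with the eigenvalues held fixed. Let each support occupy a fraction $\tau$ of the domain. If $\tau$ is small and $m\tau$ is large compared with $\log(1/\tau)$, the best $m$ components act as if they deleted the first $m\tau$ eigenvalues and compressed the rest at Shannon's limit with $m\tau\log(1/\tau)$ nats. Both numbers are exact to first order, uniformly over eigenvalue sequences. Projection deflation attains this number of nats as $m\to\infty$ and then $\tau\to0$. In the same limit, when the eigenvalues decay like $j^{-a}$, $m$ iFPCs are worth $2a^{-a/(a-1)}m\tau\log(1/\tau)$ ordinary components in the worst case, and no system with supports of that length has a better worst case. For geometric decay, deflation with a fixed positive tolerance can need quadratically more components than the best system. For fixed $m$, the guarantees extend to smoothed estimates from fully observed curves as the sample grows and the roughness penalty vanishes.

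**Key words:** Explained variance; Functional data analysis; Localized components; Minimax approximation; Projection deflation; Rate-distortion function.

## 1. Introduction

Functional principal component analysis (FPCA) represents random curves by a few functional principal components (FPCs), and the eigenvalues determine how much variance is left over (Ramsay and Silverman, 2005). Because FPCs are usually nonzero almost everywhere, several localized versions have been proposed. Lin, Wang, and Cao (2016) combined the smoothing norm of Silverman (1996) with a penalty on the length of the support, and extracted the resulting iFPCs by projection deflation (Mackey, 2009). Chen and Lei (2015) used a convex relaxation, Nie and Cao (2020) used penalized regression, and Battagliola and Bauer (2025) used block structure in the covariance.

The theory of Lin et al. (2016) treats a fixed number of components with a vanishing support penalty, so the iFPCs revert to ordinary FPCs in the limit. It leaves open what happens when one insists on short supports and keeps adding components. Does the explained variance reach 100%? How many iFPCs replace one FPC? Is deflation an efficient way to choose them?

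In this article, we answer these questions in the worst case over eigenfunctions. An obvious benchmark cuts each eigenfunction into $1/\tau$ pieces, so that each piece is worth $\tau$ FPCs. We show that this is the exact worst-case rate if every support consists of a bounded number of intervals. Restricting only the *length* of the support, as Lin et al. do, allows more. At each time point, the list of components that are nonzero carries information about the curves, up to about $\tau\log(1/\tau)$ nats per component when $\tau$ is small. Deflation asymptotically extracts this amount for every process. The best system extracts it and also removes about $m\tau$ eigenvalues. Our main result shows that nothing more can be guaranteed.

The closest earlier work is in information theory. Fletcher et al. (2006) and Akçakaya and Tarokh (2007) bounded from below the error of sparse approximation of an isotropic random vector. Our converse extends their idea of counting subspaces to arbitrary spectra. Sparse regression codes attain the distortion-rate function of a white Gaussian source (Kontoyiannis et al., 2010; Venkataramanan et al., 2014; Reeves and Venkataramanan, 2026), and we use one stage of such a code in our construction. No and Weissman (2016) attained that function by repeatedly recording extreme coordinates, a mechanism related to the one we find in deflation.

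For sparse PCA, Magdon-Ismail and Boutsidis (2015) proved near-optimal bounds for a different loss, in which the data are regressed on the scores. Tekin et al. (2014) proved completeness results for $L_1$-penalized eigenfunctions of elliptic operators. To our knowledge, the minimax formula for general spectra and the rates for projection deflation given here are new.

Section 2 fixes notation. Section 3 gives the bounds for deflation and for the best system. Section 4 derives exchange rates and treats estimated iFPCs. Section 5 discusses limitations, and all proofs are in Section 6.

## 2. Preliminaries

Let $X$ be a centered random element of $L^2[0,1]$ with covariance operator $\mathcal C=\sum_j\lambda_j\,\xi_j\otimes\xi_j$, where the $\xi_j$ are orthonormal. One condition is in force throughout.

ASSUMPTION 1. *The eigenvalues satisfy $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_j\lambda_j<\infty$.*

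For a finite-dimensional subspace $H$, let $Q_H$ be the orthogonal projection onto $H^\perp$. The variance that $H$ leaves unexplained is
$$T(H)=\mathbb E\|Q_HX\|^2=\operatorname{tr}(Q_H\mathcal CQ_H)=\sum_j\lambda_j\|Q_H\xi_j\|^2 .$$

For an integer $s\ge0$ and a rate $R\ge0$, let the water level $\theta\in(0,\lambda_{s+1}]$ solve $\frac12\sum_{j>s}\log_+(\lambda_j/\theta)=R$, and put
$$D_s(R)=\sum_{j>s}\min(\lambda_j,\theta).$$
This is the Gaussian distortion-rate function of the spectrum with its first $s$ terms deleted (Cover and Thomas, 2006). The first $m$ ordinary FPCs leave $D_m(0)$.

Let $\psi(x)=\min(x,1)+\log_+x$. Differentiating in $\theta$ shows that
$$D_s(R)=\max_{\theta>0}\ \theta\Big\{\sum_{j>s}\psi(\lambda_j/\theta)-2R\Big\},\tag{1}$$
with the maximum attained at the water level. The function $D_s(R)$ is nonincreasing in $s$, and decreases continuously and strictly to zero in $R$.

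## 3. The Price of Interpretability

### 3.1. *Formulation*

Fix $\tau\in(0,1)$ and write $\ell=\log(1/\tau)$. Let $S(f)$ be the Lebesgue measure of $\{t:f(t)\ne0\}$. For a positive trace-class operator $\mathcal B$, define
$$V(\mathcal B)=\sup\{\langle f,\mathcal Bf\rangle:\ \|f\|\le1,\ S(f)\le\tau\}.$$
Given $f_1,\dots,f_{k-1}$ with span $H_{k-1}$, the deflated covariance is $\mathcal C_k=Q_{H_{k-1}}\mathcal CQ_{H_{k-1}}$. For $\delta\in[0,1)$, we call $f_1,f_2,\dots$ **$\delta$-iFPCs** if
$$\|f_k\|\le1,\qquad S(f_k)\le\tau,\qquad\langle f_k,\mathcal C_kf_k\rangle\ge(1-\delta)V(\mathcal C_k),\tag{2}$$
and we write $T_m=T(H_m)$.

The case $\delta=0$ gives *exact* iFPCs, which always exist (Section S.1). They are the population, function-space version of criterion (6) of Lin et al. (2016), without smoothing. The tolerance $\delta$ accommodates smoothing and sampling error in Section 4.

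### 3.2. *Projection Deflation*

Let $Z$ be standard normal, choose $z$ with $\mathbb P(|Z|>z)=\tau$, and put
$$\kappa(\tau)=\mathbb E[Z^2;|Z|>z].$$
For $\tau=0.5$, $0.25$ and $0.1$, its values are about $0.93$, $0.72$ and $0.44$. As $\tau\to0$, $\kappa(\tau)\sim2\tau\ell$.

THEOREM 1 (**Rate of Deflation**). *Let $\delta\in[0,1)$.*

- *(i) For any eigenfunctions, any $\delta$-iFPCs and all $m$, $T_m\le D_0\{(1-\delta)m\tau/2\}$. In particular, $T_m\to0$.*
- *(ii) Let $0<c<\kappa(\tau)$. There is an $m_0$, depending only on $c,\tau,\delta$ and the eigenvalues, such that any $\delta$-iFPCs satisfy $T_m\le D_0\{(1-\delta)cm/2\}$ for $m\ge m_0$.*
- *(iii) If $\delta>0$, then for every eigenvalue sequence there are eigenfunctions and $\delta$-iFPCs such that, for all $m$,*
$$T_m\ge D_0\big[m\tau\{\ell+4+\log(1/\delta)\}\big].$$

For fixed $\delta>0$, as $m\to\infty$ and then $\tau\to0$, the rates in (ii) and (iii) are $(1-\delta)m\tau\ell$ and $m\tau\ell$ to first order. Thus the bound is sharp for every spectrum, up to the tolerance.

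Lin et al. adopted deflation because orthogonality can force all spline coefficients to be nonzero. In function space and without smoothing, this obstacle disappears.

PROPOSITION 1. *Add the constraint $f\perp H_{k-1}$ both to (2) and to the supremum $V(\mathcal C_k)$. Then Theorem 1(i) remains true.*

### 3.3. *The Best Localized System*

For a given eigenvalue sequence, define the minimax unexplained variance
$$W_m=\sup_{\{\xi_j\}}\ \inf_{S(f_1),\dots,S(f_m)\le\tau}T(\operatorname{span}\{f_1,\dots,f_m\}).$$
The $f_k$ may be chosen jointly, with full knowledge of $\mathcal C$. Put $\Psi(x)=D_{\lfloor x\rfloor}(x\ell)$.

THEOREM 2 (**Minimax Formula**). *For each $\varepsilon\in(0,1)$ there are $\tau_0>0$ and $A_0<\infty$, depending only on $\varepsilon$, with the following property. If $\tau\le\tau_0$ and $m\tau\ge A_0\ell$, then for every eigenvalue sequence*
$$\Psi\{(1+\varepsilon)m\tau\}\ \le\ W_m\ \le\ \Psi\{(1-\varepsilon)m\tau\}.\tag{3}$$
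*Moreover, for all $m\ge1$ and all $\tau,\eta\in(0,1)$,*
$$W_m\ge D_{\lceil m\tau\rceil}\left[\frac{m\tau\{\ell+1+\frac12\log(1/\eta)\}}{1-\eta}\right].\tag{4}$$
*The value $W_m$ is unchanged if the $\xi_j$ must form a complete basis of $C^\infty$ functions.*

The upper bound uses the same functions twice. Their supports encode the small eigenvalues, and small perturbations of their values reproduce the leading eigenfunctions exactly. The first effect requires fragmented supports, as the next result shows.

PROPOSITION 2. *Suppose $1/\tau$ and $m\tau$ are integers, and fix an integer $p\ge1$. If each $f_k$ must vanish outside at most $p$ intervals of total length at most $\tau$, the minimax unexplained variance equals $D_{m\tau}(0)$.*

These results place four systems in one two-parameter family.

| System of $m$ components | Worst-case unexplained variance | Sense |
|---|---|---|
| Ordinary FPCs | $D_m(0)$ | exact |
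| Best system with supports of length $\tau$ | $D_{m\tau}(m\tau\ell)$ | first order, as in Theorem 2 |
| $\delta$-iFPCs with small $\delta>0$ | $D_0(m\tau\ell)$ | first order, as in Theorem 1 |
| Best system with at most $p$ intervals per support | $D_{m\tau}(0)$ | exact, as in Proposition 2 |

## 4. Asymptotic Properties

To express a residual variance $T>0$ as a number of ordinary FPCs, put
$$N(T)=\max\Big\{N\ge0:\sum_{j>N}\lambda_j\ge T\Big\}.$$
Let $U_m^\delta$ be the supremum of $T_m$ over all eigenfunctions and all choices of $\delta$-iFPCs.

THEOREM 3 (**Exchange Rates**).

- *(i) Suppose $\lambda_j\sim c_0j^{-a}$ with $c_0>0$ and $a>1$, and let $\beta_a=a^{-a/(a-1)}$. For every $\tau$,*
$$\liminf_{m\to\infty}N(U_m^0)/m\ge\beta_a\kappa(\tau).$$
*As $\tau\to0$, the lower and upper limits in $m$ of both $N(U_m^0)/m$ and $N(W_m)/m$ equal*
$$\{2\beta_a+o(1)\}\,\tau\log(1/\tau).$$
- *(ii) Suppose $\lambda_j=c_0e^{-bj}$ with $c_0,b>0$, and $1/\tau$ is an integer. Then $N(W_m)/m\to\tau$, whereas $N(U_m^\delta)$ is of exact order $\sqrt m$ for each $\delta\in(0,1)$.*

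Under polynomial decay, therefore, exact deflation is asymptotically minimax among all systems with supports of length $\tau$, including the constant. For the eigenvalues of Brownian motion, $a=2$ and the exchange rate is asymptotically $\frac12\tau\log(1/\tau)$.

We now turn to estimation. Let $X_1,\dots,X_n$ be fully observed independent copies of $X$, and let $\widehat{\mathcal C}=n^{-1}\sum_iX_i\otimes X_i$. On the Sobolev space $W_2^2$, put $\|f\|_\gamma^2=\|f\|^2+\gamma\|f''\|^2$. Let $\widehat\xi_k$ maximize
$$\langle f,Q_{\widehat H_{k-1}}\widehat{\mathcal C}Q_{\widehat H_{k-1}}f\rangle\quad\text{subject to}\quad\|f\|_\gamma=1,\ S(f)\le\tau,$$
where $\widehat H_k=\operatorname{span}\{\widehat\xi_1,\dots,\widehat\xi_k\}$.

THEOREM 4 (**Estimated iFPCs**). *Fix $\tau$, $m$ and $\delta\in(0,1)$, and let $0<\gamma=\gamma_n\to0$. Almost surely, $\widehat\xi_1,\dots,\widehat\xi_m$ are $\delta$-iFPCs of $\mathcal C$ for all large $n$. Hence $\limsup_nT(\widehat H_m)$ almost surely obeys the bounds of Theorem 1(i) and (ii) with this $\delta$.*

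No eigengap, smoothness of the eigenfunctions, or uniqueness of the population iFPCs is required.

## 5. Discussion

With supports of fixed length, iFPCs eventually explain all the variance. In the worst case, their speed is governed by a distortion-rate function. Proposition 2 shows that measuring interpretability by length differs from measuring it by the number of intervals, since the factor $\log(1/\tau)$ is available only in the first case.

The results have several limits. The eigenfunctions in our lower bounds oscillate strongly, and a particular process may be much cheaper to localize. We determine the sharp polynomial exchange rate only as $\tau\to0$. We do not know whether the slow rate in Theorem 3(ii) occurs for exact iFPCs, or whether orthogonal iFPCs gain the logarithmic factor. Our guarantees concern global or near-global maximizers, and do not cover the backward elimination heuristic of Lin et al. Finally, if curves are reconstructed by regression on their scores instead of by projection, our upper bounds remain valid but our lower bounds need not.

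## 6. Supplementary Material

### S.1. *Basic Facts*

Below, $\mathcal B$ is positive and trace-class, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenfunctions $e_j$. For a given $r$, write
$$v=(\nu_1+\dots+\nu_r)/r,\qquad\mathbf y(t)=(\nu_j^{1/2}e_j(t))_{j\le r},$$
so that $\int|\mathbf y|^2=rv$. If $\mathcal B=Q_H\mathcal CQ_H$, the min-max principle gives $\nu_j\le\lambda_j$ and $\nu_1\ge\lambda_{\dim H+1}$.

Let $\Phi(g,x)=\max_{|A|\le x}\int_Ag^2$. This is the integral over $[0,x]$ of the decreasing rearrangement of $g^2$, so it is continuous, nondecreasing and concave in $x$. Also, $\Phi(\cdot,x)^{1/2}$ is a seminorm bounded by $\|\cdot\|$.

For compact $\mathcal M$, we have $\langle f,\mathcal M\mathcal M^*f\rangle=\sup_{\|u\|\le1}\langle f,\mathcal Mu\rangle^2$. Exchanging the suprema over $f$ and $u$, and then using concavity, gives
$$V(\mathcal M\mathcal M^*)=\max_{\|u\|\le1}\Phi(\mathcal Mu,\tau),\qquad V(\mathcal B)\ge\tau\nu_1.\tag{S1}$$
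The maximum is attained by compactness, so exact iFPCs exist.

If $\mathcal B=Q_H\mathcal CQ_H$ and $G$ is another finite-dimensional subspace, then
$$T(H+G)=\sum_j\nu_j\|Q_{H+G}e_j\|^2\le\operatorname{tr}(Q_G\mathcal BQ_G).\tag{S2}$$
In particular, adjoining $f$ with $\|f\|\le1$ lowers $T$ by at least $\langle f,\mathcal Bf\rangle$.

For a sequence $\mu$ satisfying Assumption 1, put $F(x)=\sum_j\min(\mu_j,x)$, and let $D^\mu$ be its distortion-rate function. Since $\nu_j\le v$ for $j>r$,
$$\operatorname{tr}\mathcal B\le F(v)\quad\text{whenever } v\le\mu_r\text{ and }\nu_j\le\mu_j\text{ for all }j>r.\tag{S3}$$

LEMMA S1. *Let $c>0$ and $q\ge1$. If nonnegative numbers satisfy $T_k\le F(v_k)$ and $T_{k+1}\le T_k-cv_k$ for $0\le k<q$, then $T_q\le D^\mu(cq/2)$.*

*Proof.* We have $T_0\le D^\mu(0)$. Suppose $T_k\le D^\mu(ck/2)$; we may assume $T_k>0$. Write $T_k=D^\mu(R)$ with $R\ge ck/2$, and let $\theta\le\mu_1$ be the water level. Then $F(\theta)=T_k\le F(v_k)$. Since $F$ is strictly increasing on $[0,\mu_1]$, we get $v_k\ge\theta$. Using this $\theta$ in (1) gives
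$$D^\mu(R+c/2)\ge D^\mu(R)-c\theta\ge T_{k+1},$$
which completes the induction. ∎

We also use the Poincaré inequality (Ledoux, 2001). A 1-Lipschitz function has variance at most $1$ under the standard Gaussian law, and at most $1/(r-1)$ under the uniform law on the unit sphere of $\mathbb R^r$.

Finally, let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables on the probability space $[0,1]$ with Lebesgue measure. They are orthonormal in $L^2[0,1]$ and will serve as hard eigenfunctions. If $\xi_j=\zeta_j$, put $\mathbf Y=(\lambda_j^{1/2}\zeta_j)_{j\le d}$ for a fixed $d$. Projecting each coordinate onto $H=\operatorname{span}\{f_1,\dots,f_m\}$ gives fixed vectors $\mathbf a_k\in\mathbb R^d$ with
$$T(H)\ge\int_0^1\Big|\mathbf Y(t)-\sum_{k=1}^mf_k(t)\mathbf a_k\Big|^2dt.\tag{S4}$$

### S.2. *Proofs of Theorem 1 and Proposition 1*

LEMMA S2. *For each $c<\kappa(\tau)$ there is an $r$ such that $V(\mathcal B)\ge cv$ for every $\mathcal B$.*

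*Proof.* Scale so that $v=1$. If $\nu_1\ge1/\tau$, then (S1) gives the claim, so assume $\nu_1<1/\tau$.

Let $\mathbf U$ be uniform on the unit sphere of $\mathbb R^r$, $r\ge2$, and put $g=\mathbf U^T\mathbf y$. The function $\bar\Phi(x)=\mathbb E\Phi(g,x)$ is continuous, nondecreasing and concave, with $\bar\Phi(0)=0$ and $\bar\Phi(1)=1$. Since $g=\mathcal B^{1/2}u$ for a unit vector $u$, (S1) gives $\bar\Phi(\tau)\le V(\mathcal B)$.

Choose $z_r$ with $\mathbb P(|U_1|>z_r)=\tau$, and let $A=\{t:|g(t)|>z_r|\mathbf y(t)|\}$. Rotational invariance at each $t$ yields
$$\mathbb E|A|\le\tau,\qquad\mathbb E\int_Ag^2=\kappa_r:=r\,\mathbb E[U_1^2;|U_1|>z_r].$$
We have $\kappa_r\to\kappa(\tau)$, because $\sqrt rU_1$ converges in law to $Z$ and has bounded fourth moments.

It remains to handle the randomness of $|A|$. For fixed $x$, $\Phi(g,x)$ is a Lipschitz function of $\mathbf U$ with constant $2\nu_1\le2/\tau$. Its variance is thus at most $4/\{\tau^2(r-1)\}$. Choose $0=x_0<\dots<x_q=1$ with $\bar\Phi(x_i)=i/q$. By monotonicity, for every $x$,
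$$\Phi(g,x)\le\bar\Phi(x)+\frac1q+\max_{1\le i\le q}|\Phi(g,x_i)-\bar\Phi(x_i)|.$$
Set $x=|A|$, take expectations and apply Jensen's inequality to $\bar\Phi$:
$$\kappa_r\le V(\mathcal B)+\frac1q+\frac2\tau\sqrt{\frac q{r-1}}.$$
Take first $q$ and then $r$ large. ∎

*Proof of Theorem 1(i).* By (S1) and (S2), each step lowers $T$ by at least $(1-\delta)\tau$ times the top eigenvalue of the current deflated covariance. Apply (S3) and Lemma S1 with $r=1$ and $\mu=\lambda$.

*Proof of (ii).* Choose $c'\in(c,\kappa(\tau))$ and the corresponding $r$ from Lemma S2. Form $\mu$ by replacing $\lambda_1,\dots,\lambda_r$ with their mean $\bar\lambda$. Then (S2), (S3) and Lemma S1 give
$$T_m\le D^\mu\{(1-\delta)c'm/2\}.$$
At any water level below $\lambda_r$, the two spectra have the same distortion, and their rates differ by $R_0=\frac12\sum_{j\le r}\log(\bar\lambda/\lambda_j)$. Hence $D^\mu(R)=D_0(R-R_0)$ for all large $R$. For large $m$, the margin $c'-c$ absorbs $R_0$.

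*Proof of (iii).* Take $\xi_j=\zeta_j$. At step $k$, take an exact maximizer $f$ and round its values toward zero to integer multiples of $\Delta=\delta/(2\sqrt\tau)$. Call the result $f_k=\Delta n_k$. The difference $f-f_k$ has support of measure at most $\tau$ and norm at most $\delta/2$. Therefore
$$\|\mathcal C_k^{1/2}f_k\|\ge(1-\delta/2)V(\mathcal C_k)^{1/2},$$
and (2) holds.

As a random variable on $[0,1]$, the integer $n_k$ satisfies $\mathbb P(n_k\ne0)\le\tau$ and $\mathbb E|n_k|\le\sqrt\tau/\Delta=2\tau/\delta$. Consider the law with weight $1$ at zero and weights $\tau\delta e^{-\delta|i|}$ at integers $i\ne0$. Its normalizing constant is at most $1+2\tau$. Entropy is at most cross-entropy, so the entropy of $n_k$ is at most
$$2\tau+\tau\log\{1/(\tau\delta)\}+2\tau.$$
The approximant in (S4) thus has entropy at most $R=m\tau\{\ell+4+\log(1/\delta)\}$.

Any approximant of a Gaussian vector with entropy at most $R$ has mean squared error at least the distortion-rate function at $R$ (Cover and Thomas, 2006, Theorem 10.3.3). Apply this to $\mathbf Y$ and let $d\to\infty$, using (1). ∎

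*Proof of Proposition 1.* Lyapunov's convexity theorem states that, for finitely many integrable functions $h_i$ on $[0,1]$, some set $A$ satisfies $\int_Ah_i=\tau\int_0^1h_i$ for all $i$ (Rudin, 1991, Theorem 5.5).

Let $(\nu_1,e_1)$ be the top eigenpair of $\mathcal C_k$, so that $e_1\perp H_{k-1}$. Apply the theorem to $1$, $e_1^2$ and $e_1f_j$ for $j<k$. Then $f=\tau^{-1/2}e_1\mathbf 1_A$ has unit norm, has $S(f)\le\tau$, and is orthogonal to $H_{k-1}$. Moreover,
$$\langle f,\mathcal C_kf\rangle\ge\nu_1\langle f,e_1\rangle^2=\tau\nu_1 .$$
The proof of Theorem 1(i) now applies. ∎

### S.3. *Proofs of Theorem 2 and Proposition 2*

*Lower bound.* Take $\xi_j=\zeta_j$, any admissible $f_1,\dots,f_m$, and $d>m$ in (S4). Write $\boldsymbol\zeta=(\zeta_j)_{j\le d}$, and let expectations denote integrals over $t$. The active set $\alpha(t)=\{k:f_k(t)\ne0\}$ satisfies $\mathbb E|\alpha(t)|\le m\tau$. For $\alpha\subset\{1,\dots,m\}$, let $\mathbf Q_\alpha$ project onto the orthogonal complement of $\{\mathbf a_k:k\in\alpha\}$.

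Fix $\theta>0$ and put
$$x_j=\lambda_j/\theta,\qquad\mathbf X=\operatorname{diag}(x_j),\qquad\mathbf M=\operatorname{diag}\{\min(x_j,1-\eta)\},$$
$$q_\alpha=\boldsymbol\zeta^T\mathbf M\boldsymbol\zeta-|\mathbf Q_\alpha\mathbf X^{1/2}\boldsymbol\zeta|^2.$$
The approximant in (S4) lies in the kernel of $\mathbf Q_{\alpha(t)}$. Hence
$$\mathbb E\,q_{\alpha(t)}\ge\operatorname{tr}\mathbf M-T(H)/\theta.\tag{S5}$$

For a fixed set $\alpha$, we have $\mathbb Ee^{q_\alpha/2}=(\det\mathbf K_\alpha)^{-1/2}$, where
$$\mathbf K_\alpha=\mathbf I-\mathbf M+\mathbf X^{1/2}\mathbf Q_\alpha\mathbf X^{1/2}\succeq\eta\mathbf I.$$
This matrix equals $\operatorname{diag}(u_j)$, with $u_j=\max(1,x_j+\eta)$, minus a positive semidefinite matrix of rank at most $|\alpha|$. By Weyl's inequality, its $i$th largest eigenvalue is at least $u_{i+|\alpha|}$ for $i\le d-|\alpha|$. Therefore
$$\log\det\mathbf K_\alpha\ge\Gamma(|\alpha|),\qquad\Gamma(i):=\sum_{i<j\le d}\log u_j-i\log(1/\eta).$$
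The linear interpolation of $\Gamma$ is convex and decreasing.

The weights $\pi(\alpha)=\tau^{|\alpha|}(1+\tau)^{-m}$ sum to one. Bounding the selected term by the sum over all $\alpha$ gives
$$\mathbb E\Big[\pi\{\alpha(t)\}\exp\{q_{\alpha(t)}/2+\Gamma(|\alpha(t)|)/2\}\Big]\le1.$$
Also $-\mathbb E\log\pi\{\alpha(t)\}\le m\tau(\ell+1)$. Jensen's inequality, applied to the exponential and to $\Gamma$, yields
$$\mathbb E\,q_{\alpha(t)}+\Gamma(m\tau)\le2m\tau(\ell+1).$$
Together with (S5), and with $s=\lceil m\tau\rceil$, this gives
$$\frac{T(H)}\theta\ge\sum_{s<j\le d}\{\min(x_j,1-\eta)+\log_+(x_j+\eta)\}-m\tau\{2\ell+2+\log(1/\eta)\}.$$

Each summand is at least $(1-\eta)\psi\{x_j/(1-\eta)\}$. Indeed, the two functions agree for $x\le1-\eta$, and beyond that point their derivatives satisfy $1/(x+\eta)\ge(1-\eta)/x$. Let $d\to\infty$, maximize over $(1-\eta)\theta$, and use (1). This proves (4). The left side of (3) follows by taking $\eta=\varepsilon/4$, $\ell$ large and $m\tau\ge1/\varepsilon$.

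*Smooth bases.* Replacing $\{\xi_j\}$ by $\{\xi_j'\}$ changes $T(H)$ by at most
$$2\sum_{j\le d}\lambda_j\|\xi_j-\xi_j'\|+\sum_{j>d}\lambda_j,$$
uniformly in $H$. Any $d$ orthonormal functions can be approximated by orthonormal polynomials, which extend to a complete polynomial basis. This proves the last assertion of the theorem.

For the upper bound, let $\omega_K$ be the expected maximum of $K$ independent standard normal variables. It satisfies $\omega_K^2\le2\log K$ and $\omega_K^2\sim2\log K$. The next lemma runs one stage of a sparse regression code $L$ times in parallel. The case $L=1$ of its gain factor appears in Reeves and Venkataramanan (2026).

LEMMA S3. *Let $K\ge2$ and $L,r\ge1$ be integers. For every $\mathcal B$ there are a function $w\in L^2[0,1]$ and partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[0,1]$, each into at most $K+1/\tau$ sets of measure at most $\tau$, such that $G=\operatorname{span}\{w\mathbf 1_A:A\in\bigcup_l\mathcal P_l\}$ satisfies*
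$$\operatorname{tr}(Q_G\mathcal BQ_G)\le\operatorname{tr}\mathcal B-cv,\qquad c=\frac{rL\omega_K^2}{r+L\omega_K^2}.$$

*Proof.* Put $w=|\mathbf y|$ and $\omega=\omega_K$. Draw independent $\mathbf Z_{li}\sim N(0,\mathbf I_r)$ for $l\le L$ and $i\le K$. Let $i_l(t)$ be the first index maximizing $\mathbf Z_{li}^T\mathbf y(t)$, and put $\boldsymbol\Sigma(t)=\sum_l\mathbf Z_{l,i_l(t)}$.

Fix $t$ with $w(t)>0$. The $L$ selected vectors are independent. Along $\mathbf y(t)$, each has mean $\omega$ and variance at most one. In the orthogonal directions, each is standard normal. Hence
$$\mathbb E\,\boldsymbol\Sigma^T\mathbf y=L\omega w,\qquad\mathbb E|\boldsymbol\Sigma|^2\le L^2\omega^2+Lr.$$
For $\widehat{\mathbf y}=\omega w\boldsymbol\Sigma/(r+L\omega^2)$, it follows that
$$\mathbb E|\mathbf y-\widehat{\mathbf y}|^2\le w^2\Big(1-\frac{L\omega^2}{r+L\omega^2}\Big).$$
Integrating over $t$, we find a realization with $\int|\mathbf y-\widehat{\mathbf y}|^2\le rv-cv$.

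Form $\mathcal P_l$ by cutting the $K$ level sets of $i_l$ into pieces of measure at most $\tau$. At most $K+1/\tau$ pieces are needed. Every coordinate of $\widehat{\mathbf y}$ lies in $G$, so $\operatorname{tr}(Q_G\mathcal BQ_G)\le rv-cv+\sum_{j>r}\nu_j$. ∎

*Upper bound.* Fix any eigenfunctions. Set $\eta=\varepsilon/4$ and
$$L=\lceil1/\eta\rceil,\qquad K=\lfloor\eta/\tau\rfloor,\qquad r=\lceil2L\ell/\eta\rceil,\qquad A_0=3L/\eta^2,$$
$$q=\Big\lfloor\frac{m\tau}{(1+\eta)L}\Big\rfloor,\qquad s=q(L-1).$$
Choose $\tau_0$ so that $\ell\ge1$, $K\ge2$ and $\omega_K^2\ge2(1-\eta)\ell$ for all $\tau\le\tau_0$. Since $L\omega_K^2\le\eta r$, the constant in Lemma S3 satisfies $c\ge2L\ell(1-2\eta)$. The condition $m\tau\ge A_0\ell$ gives $qL\ge(1-2\eta)m\tau$ and $r\le\eta m\tau$. Consequently,
$$s-r\ge(1-\varepsilon)m\tau,\qquad qc/2\ge(1-\varepsilon)m\tau\ell.\tag{S6}$$

Start from $\mathcal C'=\sum_{j>s}\lambda_j\xi_j\otimes\xi_j$ and apply Lemma S3 in $q$ rounds, deflating after each round. This uses at most $qL(1+\eta)/\tau\le m$ functions; call their span $G_0$. Every deflated operator has $\nu_j\le\lambda_{s+j}$, so (S3) applies with $\mu_j=\lambda_{s-r+j}$. By (S2), Lemma S1 and (S6),
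$$\sum_{j>s}\lambda_j\|Q_{G_0}\xi_j\|^2\le D_{s-r}(qc/2)\le\Psi\{(1-\varepsilon)m\tau\}.\tag{S7}$$

We now recover $\xi_1,\dots,\xi_s$ without adding functions. Assign them one-to-one to the $q(L-1)$ partitions with index $l\ge2$. Suppose $\xi_j$ is assigned to $\mathcal P_l$ in a round with weight $w$. For $A\in\mathcal P_l$, replace $w\mathbf 1_A$ by $(w+\sigma\xi_j)\mathbf 1_A$. The supports still have measure at most $\tau$. Let $G_\sigma$ be the new span.

Using the unchanged partition $\mathcal P_1$ of the same round,
$$\sum_{A\in\mathcal P_l}(w+\sigma\xi_j)\mathbf 1_A-\sum_{A\in\mathcal P_1}w\mathbf 1_A=\sigma\xi_j.$$
Thus $G_\sigma$ contains $\xi_1,\dots,\xi_s$ for every $\sigma\ne0$. Each element of $G_0$ is a limit of elements of $G_\sigma$ as $\sigma\to0$, so $\limsup_{\sigma\to0}\|Q_{G_\sigma}\xi_j\|\le\|Q_{G_0}\xi_j\|$ for every $j$. Since $\sum_j\lambda_j<\infty$, it follows that $\limsup_{\sigma\to0}T(G_\sigma)$ is at most the left side of (S7). This proves (3). ∎

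*Proof of Proposition 2.* For the upper bound, restrict each of $\xi_1,\dots,\xi_{m\tau}$ to $1/\tau$ consecutive intervals of length $\tau$.

For the lower bound, take $\xi_j(t)=\sqrt2\cos(2\pi jnt)$ and divide $[0,1]$ into $n$ equal cells. On each cell, the $\xi_j$ are orthogonal with squared norm $1/n$. Let $b_i$ be the number of $f_k$ that do not vanish almost everywhere on cell $i$. Then
$$T(H)\ge\frac1n\sum_i\sum_{j>b_i}\lambda_j,\qquad\frac1n\sum_ib_i\le m\tau+\frac{2mp}n.$$
The linear interpolation of $b\mapsto\sum_{j>b}\lambda_j$ is convex, decreasing and continuous. Apply Jensen's inequality and let $n\to\infty$. ∎

### S.4. *Proof of Theorem 3*

*(i)* Write the water level as $\theta=c_0J^{-a}$. If $J\to\infty$ and $s/J\to x\in[0,1)$, Riemann sums give
$$R\sim\frac a2J(1-x+x\log x),\qquad D_s(R)\sim c_0J^{1-a}\Big(\frac a{a-1}-x\Big).$$
Since $N(T)\sim\{(a-1)T/c_0\}^{-1/(a-1)}$ as $T\to0$, we obtain
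$$N\{D_s(R)\}\sim J\{a-(a-1)x\}^{-1/(a-1)}.$$
For $s=0$, this reads $N\{D_0(R)\}\sim2\beta_aR$. Theorem 1(ii) now gives the first assertion.

Next take $s=\lfloor y\rfloor$ and $R=y\ell$ with $y\to\infty$. By monotonicity of the rate in $J$, the ratio $s/J$ tends to the unique root $x_\ell\in(0,1)$ of
$$a(1-x+x\log x)=2x\ell.$$
As $\ell\to\infty$, $x_\ell\sim a/(2\ell)$. Therefore $\lim_{y\to\infty}N\{\Psi(y)\}/y=\{2\beta_a+o(1)\}\ell$. The left side of (3), with $\varepsilon$ arbitrary, gives
$$\limsup_mN(W_m)/m\le\{2\beta_a+o(1)\}\tau\ell.$$
The second assertion follows because $N(U_m^0)\le N(W_m)$ and $\kappa(\tau)\sim2\tau\ell$.

*(ii)* Suppose $J$ of the eigenvalues with index above $s$ lie above the water level. Then $R=bJ^2/4+O(J)$, and $D_s(R)$ is of order $(J+1)e^{-b(s+J)}$. Hence, uniformly in $s$,
$$N\{D_s(R)\}=s+2\sqrt{R/b}+O\{\log(R+2)\}.$$
Bound (4) gives $N(W_m)\le m\tau+O(\sqrt m)$, and cutting eigenfunctions into $1/\tau$ pieces gives $N(W_m)\ge\lfloor m\tau\rfloor$. The claim for $U_m^\delta$ follows from Theorem 1(i) and (iii). ∎

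### S.5. *Proof of Theorem 4*

By the strong law for Hilbert–Schmidt operators, $\widehat{\mathcal C}\to\mathcal C$ in operator norm almost surely. Fix such an outcome.

For $M\ge1$, let $E_{n,M}$ average a function over $\lceil\gamma_n^{-1/4}/M\rceil$ equal cells, whose length is $h\sim M\gamma_n^{1/4}$. Call a bounded sequence $(g_n)$ *slow* if $\|g_n-E_{n,M}g_n\|\to0$ for every $M$. Finite linear combinations of slow sequences with bounded coefficients are slow. We need three further facts.

(a) A sequence contained in a compact set is slow. This holds because $E_{n,M}$ converges to the identity uniformly on compact sets.

(b) A bounded sequence with $\gamma_n\|g_n''\|^2\to0$ is slow. This follows from $\|g-E_{n,M}g\|\le h\|g'\|$ and the interpolation inequality $\|g'\|^2\le C(\|g\|\|g''\|+\|g\|^2)$.

(c) If $(g_n)$ is slow, then
$$\sup\{\langle f,g_n\rangle^2:\|f\|_\gamma=1,\ S(f)\le\tau\}\ge\Phi(g_n,\tau)-o(1).$$

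To prove (c), put $\bar g=E_{n,M}g_n$. Let $A$ be the union of the $\lfloor\tau/h\rfloor$ cells on which $|\bar g|$ is largest. By concavity, $\int_A\bar g^2\ge(1-h/\tau)\Phi(\bar g,\tau)$. Fix a smooth function $0\le\chi\le1$ with compact support in $(0,1)$. Obtain $f$ by multiplying $\bar g\mathbf 1_A$ on each cell by a rescaled copy of $\chi$. Then $S(f)\le\tau$ and
$$\langle f,\bar g\rangle=\Big(\int\chi\Big)\int_A\bar g^2,\qquad\|f\|_\gamma^2\le(1+\gamma_nh^{-4}\|\chi''\|^2)\int_A\bar g^2 .$$
Normalize $f$, and replace $\bar g$ by $g_n$ at a cost of $o(1)$. Letting $n\to\infty$, then $M\to\infty$, and then $\int\chi\to1$ proves (c).

Now suppose inductively that, for large $n$, $\widehat H_{k-1}$ has an orthonormal basis formed by $k-1$ slow sequences. Put $Q=Q_{\widehat H_{k-1}}$ and $V_n=V(Q\mathcal CQ)$, so that $\tau\lambda_k\le V_n\le\lambda_1$. By (S1), $V_n=\Phi(g_n,\tau)$ for some $g_n=Q\mathcal C^{1/2}u_n$ with $\|u_n\|\le1$. This sequence is slow by (a) and the induction hypothesis.

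We have $\langle f,Q\mathcal CQf\rangle\ge\langle f,g_n\rangle^2$ for every $f$. Fact (c), the maximality of $\widehat\xi_k$ and the convergence of $\widehat{\mathcal C}$ therefore give
$$V_n-o(1)\le\langle\widehat\xi_k,Q\mathcal CQ\widehat\xi_k\rangle\le\min\{V_n\|\widehat\xi_k\|^2,\ \lambda_1\|Q\widehat\xi_k\|^2\}.$$
Since $V_n$ is bounded away from zero, the first inequality proves (2) for large $n$.

The second inequality shows that $\|\widehat\xi_k\|\to1$. Hence $\gamma_n\|\widehat\xi_k''\|^2\to0$, and $\widehat\xi_k$ is slow by (b). It also shows that $\|Q\widehat\xi_k\|$ is bounded away from zero. The next basis vector $Q\widehat\xi_k/\|Q\widehat\xi_k\|$ is therefore slow, which completes the induction. ∎

## References

Akçakaya, M. and Tarokh, V. (2007). Performance bounds on sparse representations using redundant frames. arXiv:cs/0703045.

Battagliola, M. L. and Bauer, J. O. (2025). Localized functional principal component analysis based on covariance structure. arXiv:2506.02836.

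Chen, K. and Lei, J. (2015). Localized functional principal component analysis. *Journal of the American Statistical Association* **110**, 1266–1275.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Hoboken: Wiley.

Fletcher, A. K., Rangan, S., Goyal, V. K., and Ramchandran, K. (2006). Denoising by sparse approximation: Error bounds based on rate-distortion theory. *EURASIP Journal on Applied Signal Processing* **2006**, 26318.

Kontoyiannis, I., Rad, K. R., and Gitzenis, S. (2010). Sparse superposition codes for Gaussian vector quantization. In *IEEE Information Theory Workshop*.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

Lin, Z., Wang, L., and Cao, J. (2016). Interpretable functional principal component analysis. *Biometrics* **72**, 846–854.

Mackey, L. (2009). Deflation methods for sparse PCA. *Advances in Neural Information Processing Systems* **21**, 1017–1024.

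Magdon-Ismail, M. and Boutsidis, C. (2015). Optimal sparse linear auto-encoders and sparse PCA. arXiv:1502.06626.

Nie, Y. and Cao, J. (2020). Sparse functional principal component analysis in a new regression framework. *Computational Statistics and Data Analysis* **152**, 107016.

No, A. and Weissman, T. (2016). Rateless lossy compression via the extremes. *IEEE Transactions on Information Theory* **62**, 5484–5495.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd edition. New York: Springer.

Reeves, G. and Venkataramanan, R. (2026). Lossy compression via sparse regression codes: Generalized construction and finite-length bounds. arXiv:2608.14494.

Rudin, W. (1991). *Functional Analysis*, 2nd edition. New York: McGraw-Hill.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *The Annals of Statistics* **24**, 1–24.

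Tekin, Ö. F., Yin, K., and Barekat, F. (2014). Spectral results for perturbed variational eigenvalue problems and their applications to compressed PDEs. UCLA CAM Report 14-47.

Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory* **60**, 3265–3278.
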